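\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\bbeta}{\bar\beta}
\newcommand{\hbeta}{\hat\beta}
\newcommand{\tbeta}{\tilde\beta}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sdim}{sdim}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Dual Certificate Oracle Inequalities for the Population Risk\\ under Arbitrary Random Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual certificate oracle inequality of C.-H.~Zhang and T.~Zhang controls a convex regularized estimator only at the design points. We show that, for independent and identically distributed observations, it also controls the population risk of the clipped predictor. The leading constant remains one, no logarithmic factor is lost, and the bound holds in expectation and in deviation. The regularizer is any convex function and the law of the covariates is arbitrary. The price is one more certificate, for random signs on a random two thirds of the sample. The proof rests on a comparison theorem for empirical processes in which convexity takes the place of boundedness, moment and small-ball assumptions. As consequences, certificates imply a truncated form of restricted strong convexity, and the optimal distribution-free bound for clipped least squares extends from linear spaces to all convex classes.
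\end{abstract}

\section{Introduction}

Let $z_i=(x_i,y_i)$, $i\le n$, be independent copies of $z=(x,y)$, where $x$ is a linear functional on a real vector space $\bar\Omega$. Our subject is the estimator
\begin{equation}\label{eq:hbeta}
\hbeta\in\arg\min_{\beta}\,[L(\beta)+R(\beta)],\qquad L(\beta)=\sum_{i=1}^n\ell(\ip{x_i}{\beta},y_i).
\end{equation}
The loss $\ell(\cdot,y)$ is convex and differentiable on $\Real$. The regularizer $R$ is convex, and it equals $+\infty$ outside a convex set $\Omega$. The Lasso is one example. Shape constrained regression is another, with $\bar\Omega$ a space of functions and $x$ a point evaluation.

Take the squared loss $\ell(t,y)=(t-y)^2/2$ and a competitor $\bbeta\in\Omega$. Write $f_*(x)=\E[y|x]$, $\varepsilon_i=y_i-f_*(x_i)$, $\hat f(x)=\ip{x}{\hbeta}$ and $\bar f(x)=\ip{x}{\bbeta}$. The main theorem of Zhang and Zhang \cite[Theorem 3.2]{ZZ} then gives
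\[
\sum_{i=1}^n(\hat f-f_*)^2(x_i)\le\sum_{i=1}^n(\bar f-f_*)^2(x_i)+\Delta(\varepsilon),\qquad
\Delta(w)=\inf\Big\{\|w-v\|_2^2:\sum_iv_ix_i\in\partial R(\bbeta)\Big\}.
\]
A single vector $v$, the dual certificate, proves the bound, and no restricted eigenvalue is needed. However, the bound says nothing about a new covariate. The usual way to reach one is to compare empirical and population norms uniformly, which brings back assumptions of the kind that the certificate was meant to avoid.

We show that certificates suffice for this step too. For instance, let $|f_*|\le B$, and let $[\hat f]$ be $\hat f$ clipped to $[-B,B]$. Then, for every law of $x$,
\[
\E\|[\hat f]-f_*\|_{L^2}^2\le\|\bar f-f_*\|_{L^2}^2+\frac{C}{n}\,\E\{\Delta(2\varepsilon)+\Gamma(CB)\}.
\]
Here $L^2$ refers to the law of $x$, and $\Gamma(m)$ is the quantity $\Delta$ for random signs $\pm m$ on a random subsample. Throughout, $C$ denotes an absolute constant whose value may change. Theorem~\ref{thm:main} is the general statement.

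\section{Related Work}

Oracle inequalities with leading constant one were obtained for nuclear norm and $\ell_1$ penalties by Koltchinskii, Lounici and Tsybakov \cite{KLT}, when the design is fixed or its covariance is known. The paper \cite{ZZ} extends them to convex losses and regularizers through certificates. For closely related fixed design bounds, see Oymak and Hassibi \cite{OH} and Bellec \cite{Bel}.

For a design of unknown law, the general results that we know use one of three resources. The first is a bounded class, as in the theory of local and offset Rademacher complexities \cite{BBM,LRS,KRV}. The second is a small-ball or lower isometry condition \cite{Men,LRS,LM}. The third is additional unlabeled data \cite{BDGP}. We use none of these. Our comparison process is the offset process of Liang, Rakhlin and Sridharan \cite{LRS}, evaluated on a subsample.

The closest results without design assumptions concern linear spaces of dimension $d$. Suppose that $\E[y^2|x]\le B^2$. Gy\"orfi et al.\ \cite[Theorem 11.3]{GKKW} bound the risk of clipped least squares with a leading constant larger than one and a remainder of order $B^2d\log n/n$. Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite[Theorem 1]{MVZ}, building on Forster and Warmuth \cite{FW}, obtain leading constant one and the remainder $8B^2d/(n+1)$ in expectation. Their proof uses the leave-one-out formula of linear regression. Up to the constant, their bound is the case $R=0$ of ours. Section~\ref{sec:role} shows that the general case fails for exchangeable observations, so leave-one-out symmetry alone cannot prove it.

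The deterministic part of our proof is that of \cite{ZZ}. The probabilistic part changes one coordinate at a time, as in the contraction principle \cite[Chapter 4]{LT}. Splitting one rare state into several resembles McDiarmid's comparison of percolation models \cite{McD}. The new ingredient is a passage through one-sided concave functions, after which convexity can be used to trade large function values for deleted observations.

The result has limits. It concerns clipped predictions, which is unavoidable at this generality. Its numerical constants are large. As in \cite{ZZ}, the loss needs some curvature for the general inequality to become a risk bound.

\section{Primal-Dual Certificate under Random Design}

Write $X\beta=(\ip{x_i}{\beta})_{i\le n}$ and $X^*v=\sum_iv_ix_i$. For $U\subset\{1,\dots,n\}$, let $X_U\beta$ be $X\beta$ with the coordinates outside $U$ set to zero. The Bregman divergence of a convex function $F$ is
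\[
D_F(\beta,\beta')=F(\beta)-F(\beta')-\ip{\nabla F(\beta')}{\beta-\beta'}.
\]
We assume that a minimizer in (\ref{eq:hbeta}) exists; any minimizer may be used. We adopt the usual convention that the suprema and selections below are measurable.

Fix a nonrandom $\bbeta\in\Omega$ and a nonrandom nonempty set $G\subset\partial R(\bbeta)$. As in \cite{ZZ}, put
\[
R_G(\beta)=R(\bbeta)+\sup_{u\in G}\ip{u}{\beta-\bbeta}\le R(\beta).
\]
Let $f_*$ be any target function, and define
\[
\varepsilon_i=-\ell'(f_*(x_i),y_i),\qquad
d_z(t)=\ell(t,y)-\ell(f_*(x),y)-\ell'(f_*(x),y)(t-f_*(x)).
\]
The empirical divergence from the target is $D_L(\beta,f_*)=\sum_id_{z_i}(\ip{x_i}{\beta})$.

For each $x$, let $I(x)$ be a closed interval containing $f_*(x)$, of length at most $M$, where $M>0$. Let $[t]$ be the point of $I(x)$ nearest to $t$. We assume that $\ell'(\cdot,y)$ is $1$-Lipschitz on $I(x)$. The clipped population risk and the empirical overflow are
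\[
\cD_I(\beta)=\E\,d_z([\ip{x}{\beta}]),\qquad
J(\beta)=\sum_i\big\{d_{z_i}(\ip{x_i}{\beta})-d_{z_i}([\ip{x_i}{\beta}])\big\}\ge0.
\]
The expectation is over a new observation $z$. If $\E[\varepsilon_i|x_i]=0$, then $\cD_I$ is the excess expected loss of the clipped predictor over $f_*$. Finally, let
\[
D_L^I(\beta)=n\cD_I(\beta)+J(\beta).
\]
This divergence uses the population inside the window $I$ and the sample outside it.

The window need not be known. With the squared loss and $I(x)$ centered at $f_*(x)$, the quantity $2\cD_I(\hbeta)$ is a truncated squared error of $\hat f$ itself, and $f_*$ may be unbounded.

\subsection{Population Oracle Inequality}

The first definition is Definition 3.2 of \cite{ZZ} in the present notation. The second is the additional object that we need.

\begin{definition}[Primal-Dual Certificate]
Let $\bar L$ be a convex function, which may depend on the data. A point $Q$ is a $\delta$-approximate certificate with respect to a set $G'$ if
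\[
X^*\varepsilon+\nabla\bar L(\bbeta)-\nabla\bar L(Q)+\delta\in G'.
\]
\end{definition}

\begin{definition}[Subsampled Certificate]
Let $\xi_1,\dots,\xi_n$ be independent, uniform on $\{-1,0,1\}$, and independent of the data. Put $U=\supp(\xi)$. For $m>0$, define
\[
\Gamma_G(m)=\inf\big\{\|m\xi-v\|_2^2:\ \supp(v)\subset U,\ X^*v\in G\big\},\qquad\inf\emptyset=\infty.
\]
\end{definition}

\begin{theorem}[Primal-Dual Certificate Population Oracle Inequality]\label{thm:main}
Let $\theta\in(0,1)$, $\gamma\in(0,1]$ and $m=576M/\theta$. There is a function $W\in[0,\infty]$ of the sample with
\begin{equation}\label{eq:W}
\E W\le\E\Gamma_G(m),\qquad
\Prob(W>r+3m^2s)\le2\Prob(\Gamma_G(m)>r)+2e^{-s}\quad(r,s\ge0),
\end{equation}
and with the following property. For every $\delta$-approximate certificate $Q$ with respect to $(1-\theta)G$, and every $\tbeta$ on the segment from $\bbeta$ to $\hbeta$,
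\begin{align*}
&D_L(\bbeta,\tbeta)+D_L^I(\tbeta)+D_{\bar L}(\tbeta,Q)+[R(\tbeta)-R_G(\tbeta)]\\
&\qquad\le D_{\bar L}(\tbeta,\bbeta)+D_L^I(\bbeta)+D_{\bar L}(\bbeta,Q)-\ip{\delta}{\tbeta-\bbeta}
+\frac{\theta\gamma}{2}\|X(\tbeta-\bbeta)\|_2^2+\frac{7\theta}{2\gamma}W.
\end{align*}
\end{theorem}

For the loss in (\ref{eq:hbeta}), Theorem 3.2 of \cite{ZZ} is this display in the degenerate case $I(x)=\{f_*(x)\}$ and $\theta=0$, where $D_L^I$ is the empirical divergence. The window can be widened because of the following theorem, which is proved in Section~\ref{sec:comparison}.

\begin{theorem}[Comparison]\label{thm:comp}
Let $h:\bar\Omega\to(-\infty,\infty]$ be convex with $h(0)=0$, and let $\rho\in(0,1]$. For each $z$, let $a_z:\Real\to[-M^2,M^2]$ be $M$-Lipschitz with $a_z(0)=0$. Define
\begin{align*}
Z&=\sup_b\Big\{n\E a_z(\ip{x}{b})-\sum_ia_{z_i}(\ip{x_i}{b})-\rho\|Xb\|_2^2-h(b)\Big\},\\
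Z'&=\sup_b\Big\{576M\,\xi^\top Xb-\frac{\rho}{7}\|X_Ub\|_2^2-h(b)\Big\},
\end{align*}
and $\omega=7(576M)^2/(4\rho)$. Then $\E Z\le\E Z'$, and for all $r,s\ge0$,
\[
\Prob(Z>r+3\omega s)\le2\Prob(Z'>r)+2e^{-s}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h_G(b)=\sup_{u\in G}\ip{u}{b}$. Apply Theorem~\ref{thm:comp} with $h=\theta h_G$, $\rho=\theta\gamma/2$ and
\[
a_z(t)=d_z([\bar f(x)+t])-d_z([\bar f(x)]).
\]
This function is admissible, since $|d_z'|\le M$ and $0\le d_z\le M^2/2$ on $I(x)$. If $v$ is feasible for $\Gamma_G(m)$, then $h_G(b)\ge v^\top X_Ub$. Hence
\[
Z'\le\theta\sup_b\Big\{(m\xi-v)^\top X_Ub-\frac{\gamma}{14}\|X_Ub\|_2^2\Big\}\le\frac{7\theta}{2\gamma}\|m\xi-v\|_2^2.
\]
Since $\omega=7\theta m^2/(2\gamma)$, the variable $W=2\gamma Z/(7\theta)$ satisfies (\ref{eq:W}).

Now let $b=\tbeta-\bbeta$. By the definition of $Z$,
\begin{equation}\label{eq:one}
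D_L^I(\tbeta)-D_L^I(\bbeta)\le D_L(\tbeta,f_*)-D_L(\bbeta,f_*)+\theta h_G(b)+\frac{\theta\gamma}{2}\|Xb\|_2^2+Z.
\end{equation}
The point $\tbeta$ minimizes $L+R$ on the segment from $\bbeta$ to $\tbeta$. Thus $\ip{\nabla L(\tbeta)}{b}+R(\tbeta)-R(\bbeta)\le0$, which is the same as
\begin{equation}\label{eq:two}
D_L(\bbeta,\tbeta)+D_L(\tbeta,f_*)-D_L(\bbeta,f_*)+R(\tbeta)-R_G(\tbeta)\le\varepsilon^\top Xb-h_G(b).
\end{equation}
Finally, the certificate condition gives
\begin{align}
\varepsilon^\top Xb-(1-\theta)h_G(b)&\le\ip{\nabla\bar L(Q)-\nabla\bar L(\bbeta)-\delta}{b}\nonumber\\
&=D_{\bar L}(\tbeta,\bbeta)+D_{\bar L}(\bbeta,Q)-D_{\bar L}(\tbeta,Q)-\ip{\delta}{b}.\label{eq:three}
\end{align}
Add (\ref{eq:one}), (\ref{eq:two}) and (\ref{eq:three}).
\end{proof}

The inequality simplifies when the loss is strongly convex in the fitted values. Put $\Delta_G(w)=\inf\{\|w-v\|_2^2:X^*v\in G\}$.

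\begin{corollary}\label{cor:main}
Suppose that $D_L(\bbeta,\beta)\ge\frac{\gamma}{2}\|X(\beta-\bbeta)\|_2^2$ for all $\beta\in\Omega$. Then, with $W$ as in (\ref{eq:W}),
\[
n\cD_I(\hbeta)+[R(\hbeta)-R_G(\hbeta)]\le n\cD_I(\bbeta)+J(\bbeta)
+\frac{1-\theta}{2\gamma}\Delta_G\Big(\frac{\varepsilon}{1-\theta}\Big)+\frac{7\theta}{2\gamma}W.
\]
\end{corollary}

\begin{proof}
Take $\bar L(\beta)=\frac{(1-\theta)\gamma}{2}\|X(\beta-\bbeta)\|_2^2$. Given $v$ with $X^*v\in G$, choose $Q$ so that $(1-\theta)\gamma X(Q-\bbeta)$ is the projection of $\varepsilon-(1-\theta)v$ onto the range of $X$. Then $Q$ is a certificate with $\delta=0$, and
\[
D_{\bar L}(\bbeta,Q)\le\frac{\|\varepsilon-(1-\theta)v\|_2^2}{2(1-\theta)\gamma}.
\]
Apply Theorem~\ref{thm:main} with $\tbeta=\hbeta$, drop nonnegative terms, and minimize over $v$.
\end{proof}

The squared loss satisfies the hypothesis with $\gamma=1$ for every design. With $\theta=1/2$ and $m=1152M$, we obtain
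\begin{equation}\label{eq:LS}
\|[\hat f]-f_*\|_{L^2}^2\le\Big\{\|[\bar f]-f_*\|_{L^2}^2+\frac{2J(\bbeta)}{n}\Big\}+\frac{\Delta_G(2\varepsilon)+7W}{2n}.
\end{equation}
The term in braces has expectation $\|\bar f-f_*\|_{L^2}^2$. It equals this value almost surely when $\bar f(x)\in I(x)$ almost surely. Taking expectations proves the bound in the introduction.

\subsection{Restricted Strong Convexity from a Certificate}

Theorem 4.1 of \cite{ZZ} bounds a certificate by means of restricted strong convexity. Theorem~\ref{thm:comp} gives an implication in the other direction.

\begin{corollary}\label{cor:rsc}
Let $K=\{b:\sup_{u\in G}\ip{u}{b}\le0\}$ and $\rho\in(0,1]$. Suppose that $\Prob(\Gamma_G(m)>m^2k)\le\pi$ for some $m>0$. With probability at least $1-2\pi-2e^{-s}$, for all $b\in K$ and all $M>0$,
\[
\E\min\{\ip{x}{b}^2,M^2\}\le(1+\rho)\frac{\|Xb\|_2^2}{n}+\frac{CM^2(k+s)}{\rho n}.
\]
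\end{corollary}

\begin{proof}
Since $K$ is a cone, it suffices to treat $M=1$. Apply Theorem~\ref{thm:comp} with $a_z(t)=\min(t^2,1)/2$, with $\rho/2$ in place of $\rho$, and with $h=0$ on $K$ and $h=\infty$ elsewhere. A vector $v$ that is feasible for $\Gamma_G(m)$ satisfies $v^\top Xb\le0$ on $K$. Thus $\xi^\top Xb\le\|\xi-v/m\|_2\|X_Ub\|_2$ on $K$, and $Z'\le C\Gamma_G(m)/(\rho m^2)$.
\end{proof}

For example, suppose that $\Prob(|\ip{x}{b}|\ge\|b\|)\ge\pi_0$ on $K$ for some norm. Taking $M=\|b\|$ and $\rho=1$ gives $\|Xb\|_2^2\ge n\pi_0\|b\|^2/4$ on $K$ as soon as $n\ge C(k+s)/\pi_0$. The required sample size is linear in $1/\pi_0$, whereas the usual small-ball argument \cite{Men} is quadratic in it.

\section{The Comparison Theorem}\label{sec:comparison}

Symmetrization introduces new observations, at which the functions $\ip{\cdot}{b}$ may be arbitrarily large at no cost. The process $Z'$, by contrast, charges a quadratic cost at every observation that it retains. We pass from the first situation to the second in two replacements. The first makes every coordinate term concave, and the second uses this concavity.

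\subsection{Replacing One Coordinate}

Fix $c\in\Real$. Let $\Phi(u)=1/(1+e^{-(u-c)/3})$, with $\Phi(\infty)=1$. This is a convex decreasing function of $e^{-u/3}$ and a concave increasing function of $e^{u/3}$. By Jensen's inequality, for any random variable $Y$,
\begin{equation}\label{eq:F1}
\E e^{-Y/3}\le1\ \Longrightarrow\ \E\Phi(u+Y)\ge\Phi(u),\qquad
\E e^{Y/3}\le1\ \Longrightarrow\ \E\Phi(u+Y)\le\Phi(u).
\end{equation}
Also $|(\log\Phi')'|\le1/3$ and $e^{2/3}<2$, so
\begin{equation}\label{eq:F2}
\Phi(u+\zeta)-\Phi(u)\le2\{\Phi(u'+\zeta)-\Phi(u')\}\qquad(|u-u'|\le2,\ 0\le\zeta\le\infty).
\end{equation}
We use the concave functions
\[
\chi(t)=2t-t^2,\qquad\check\chi(t)=\chi(-t),\qquad\chi_\pm(t)=\chi(\min(\pm t,1)),\qquad\chi_0(t)=-2t^2.
\]
Since $e^{-t^2/3}\cosh(2t/3)\le1$, the first part of (\ref{eq:F1}) with $Y=t^2\pm2t$ gives
\begin{equation}\label{eq:F3}
\Phi(u+\chi_0(t))\le\tfrac12\Phi(u+\chi(t))+\tfrac12\Phi(u+\check\chi(t)).
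\end{equation}

In the next two propositions, $A:\Real\to[-\infty,\infty)$ is a function with $A(0)$ finite, and
\[
V(\varphi)=\sup_t\{A(t)+\varphi(t)\},\qquad\Psi(\varphi)=\Phi(V(\varphi)).
\]

\begin{proposition}\label{prop:first}
Let $g$ be $\frac1{12}$-Lipschitz, with $g(0)=0$ and $|g|\le\frac1{12}$. Put
\begin{equation}\label{eq:phi}
\phi_0(t)=-6t^2-\frac{g(t)}{23},\qquad\phi_1(t)=g(t)+\frac{\min(t^2,1)}{12}.
\end{equation}
Then, for every $A$,
\[
\tfrac{23}{24}\Psi(\phi_0)+\tfrac1{24}\Psi(\phi_1)\le\tfrac1{12}\Psi(\chi_+)+\tfrac1{12}\Psi(\chi_-)+\tfrac56\Psi(\chi_0).
\]
\end{proposition}

\begin{proof}
Fix $t_0$ with $u=A(t_0)$ finite. It suffices to prove the inequality with $\Phi(u+\phi_0(t_0))$ in place of $\Psi(\phi_0)$, and then take the supremum over $t_0$. Note that $|g(t)|\le\min(|t|,1)/12$.

\emph{Case $|t_0|>1/2$.} Here $\phi_0(t_0)\le\min\{-2|t_0|-t_0^2,-2t_0^2\}$. So $u+\phi_0(t_0)$ is at most each of $V(\chi_+)$, $V(\chi_-)$ and $V(\chi_0)$. Moreover,
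\[
\phi_1(t)\le\min(|t|,1)/6\le\max\{\chi_+(t),\chi_-(t)\},
\]
so $V(\phi_1)\le\max\{V(\chi_+),V(\chi_-)\}$. The claim follows because $\frac1{24}\le\frac1{12}$.

\emph{Case $|t_0|\le1/2$.} The function $\phi_1$ is $\frac14$-Lipschitz, and its range has length at most $\frac14$. For $t\ge t_0$, concavity of $\chi_+$ therefore gives
\[
\chi_+(t)-\chi_+(t_0)\ge\chi_+(\tfrac12+t-t_0)-\chi_+(\tfrac12)\ge\tfrac14\min(t-t_0,1)\ge\phi_1(t)-\phi_1(t_0).
\]
By symmetry, $\chi_-(t)-\chi_-(t_0)\ge\phi_1(t)-\phi_1(t_0)$ for $t\le t_0$. Choose the sign $j\in\{+,-\}$ that maximizes $\zeta=V(\chi_j)-u-\chi_j(t_0)\ge0$. Then $V(\phi_1)\le u+\phi_1(t_0)+\zeta$. Since $|\phi_1(t_0)-\chi_j(t_0)|\le\frac16+\frac54<2$, inequality (\ref{eq:F2}) yields
\begin{equation}\label{eq:a}
\tfrac1{24}\{\Psi(\phi_1)-\Phi(u+\phi_1(t_0))\}\le\tfrac1{12}\{\Psi(\chi_j)-\Phi(u+\chi_j(t_0))\}.
\end{equation}

Next let $\eta$ be Bernoulli with mean $\frac1{24}$, and put $Y=\phi_\eta(t_0)+2t_0^2$. The terms in $g$ cancel in the mean, so
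\[
\E Y=(2-\tfrac{23}{4}+\tfrac1{288})t_0^2\le-3t_0^2,\qquad|Y|\le3|t_0|.
\]
From $e^w\le1+w+w^2$ for $|w|\le1$, we get $\E e^{Y/3}\le1$. By (\ref{eq:F1}) and (\ref{eq:F3}),
\begin{align}
&\tfrac{23}{24}\Phi(u+\phi_0(t_0))+\tfrac1{24}\Phi(u+\phi_1(t_0))\le\Phi(u+\chi_0(t_0))\nonumber\\
&\qquad\le\tfrac1{12}\Phi(u+\chi_+(t_0))+\tfrac1{12}\Phi(u+\chi_-(t_0))+\tfrac56\Psi(\chi_0).\label{eq:b}
\end{align}
Add (\ref{eq:a}) and (\ref{eq:b}), and use $\Phi(u+\chi_{-j}(t_0))\le\Psi(\chi_{-j})$.
\end{proof}

\begin{proposition}\label{prop:second}
If $A$ is concave, then
\[
\tfrac1{12}\Psi(\chi_+)+\tfrac1{12}\Psi(\chi_-)+\tfrac56\Psi(\chi_0)\le\tfrac13\{\Psi(\chi)+\Psi(\check\chi)+\Psi(0)\}.
\]
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:c}
\Psi(\chi_+)-\Psi(\chi)\le2\{\Psi(0)-\Psi(\chi_0)\}.
\end{equation}
The right side is nonnegative, so we may assume that $V(\chi_+)>V(\chi)$. Then some $t_1>1$ satisfies
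\[
A(t_1)+1>V(\chi)\ge A(1)+1.
\]
As $A$ is concave and $A(t_1)>A(1)$, we have $A(t)\le A(1)$ for all $t<1$. Hence $A(t)+\chi_0(t)+1\le V(\chi)$ for $t<1$. The same holds for $t\ge1$, because $\chi_0+1\le\chi$ there. Thus $V(\chi)\ge V(\chi_0)+1$. Since also $V(\chi_+)\le V(0)+1$,
\[
\Psi(\chi_+)-\Psi(\chi)\le\Phi(V(0)+1)-\Phi(V(\chi_0)+1).
\]
Now (\ref{eq:F2}) gives (\ref{eq:c}).

By reflection, (\ref{eq:c}) also holds for the pair $(\chi_-,\check\chi)$. So the left side of the proposition is at most
\[
\tfrac1{12}\Psi(\chi)+\tfrac1{12}\Psi(\check\chi)+\tfrac13\Psi(0)+\tfrac12\Psi(\chi_0).
\]
Finally, (\ref{eq:F3}) implies $\Psi(\chi_0)\le\frac12\Psi(\chi)+\frac12\Psi(\check\chi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
\emph{Scaling.} Let $\tau=2016M/\rho$, so that $\omega=\rho\tau^2/7$. Substitute $\tau b$ for $b$ and divide both suprema by $\omega$. Write $g_z(t)=24a_z(\tau t)/\omega$ and $h_1(b)=h(\tau b)/\omega$. Each $g_z$ satisfies the hypotheses of Proposition~\ref{prop:first}, and
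\[
\frac{Z}{\omega}=\sup_b\Big\{\sum_iH_i(b)-h_1(b)\Big\},\qquad
\frac{Z'}{\omega}=\sup_b\Big\{\sum_i\chi(\xi_i\ip{x_i}{b})-h_1(b)\Big\},
\]
where
\[
H_i(b)=\tfrac1{24}\{\E g_z(\ip{x}{b})-g_{z_i}(\ip{x_i}{b})\}-7\ip{x_i}{b}^2.
\]
We shall prove that, for every $c$,
\begin{equation}\label{eq:order}
\E\Phi(Z/\omega)\le\E\Phi(Z'/\omega).
\end{equation}

\emph{New observations.} Take independent Bernoulli variables $\eta_i$ with mean $\frac1{24}$. Let $\tilde z_i=z_i$ if $\eta_i=0$, and let $\tilde z_i$ be a new independent copy of $z$ otherwise. The $\tilde z_i$ form a sample from the same law, independent of $\eta$. Define $\phi_{0,z}$ and $\phi_{1,z}$ by (\ref{eq:phi}) with $g=g_z$, and put $N_i(b)=\phi_{\eta_i,\tilde z_i}(\ip{\tilde x_i}{b})$.

We have $\phi_{1,z}(t)^2\le\min(t^2,1)/36$. The bound $e^w\le1+w+w^2$ for $|w|\le1$ therefore gives
\[
e^{-\phi_{1,z}(t)/3}\le1-\frac{g_z(t)}{3},\qquad
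e^{-\phi_{0,z}(t)/3}\le e^{2t^2}\Big(1+\frac{g_z(t)}{69}+\frac{t^2}{3}\Big).
\]
Condition on the original sample, fix $b$, and write $t_i=\ip{x_i}{b}$. Then
\[
\E[e^{-N_i(b)/3}\mid z_1,\dots,z_n]\le e^{2t_i^2}\Big(1+\frac{g_{z_i}(t_i)-\E g_z(\ip{x}{b})}{72}+\frac{t_i^2}{3}\Big)\le e^{-H_i(b)/3}.
\]
The $N_i(b)$ are conditionally independent, so the first part of (\ref{eq:F1}) applies to $Y=\sum_i\{N_i(b)-H_i(b)\}$. Taking the supremum over $b$ and then expectations gives
\begin{equation}\label{eq:ghost}
\E\Phi(Z/\omega)\le\E\Phi\Big(\sup_b\Big\{\sum_i\varphi_i(\ip{\tilde x_i}{b})-h_1(b)\Big\}\Big),\qquad\varphi_i=\phi_{\eta_i,\tilde z_i}.
\end{equation}

\emph{Two rounds of replacement.} Condition on $\tilde z_1,\dots,\tilde z_n$. The random functions $\varphi_i$ are then independent. If all except $\varphi_i$ are fixed, the supremum in (\ref{eq:ghost}) equals $V(\varphi_i)$ for
\[
A(t)=\sup\Big\{\sum_{j\ne i}\varphi_j(\ip{\tilde x_j}{b})-h_1(b):\ \ip{\tilde x_i}{b}=t\Big\}.
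\]
Here $A(0)\ge0$. If $A$ takes the value $+\infty$, changing $\varphi_i$ has no effect. Otherwise the two propositions apply.

For $i=1,\dots,n$ in turn, replace $\varphi_i$ by an independent choice among $\chi_+,\chi_-,\chi_0$, with probabilities $\frac1{12},\frac1{12},\frac56$. By Proposition~\ref{prop:first}, the right side of (\ref{eq:ghost}) does not decrease.

After this round every $\varphi_i$ is concave. For $i=1,\dots,n$ in turn, now replace $\varphi_i$ by $t\mapsto\chi(\xi_it)$, which is again concave. At each step of this second round $A$ is concave, being the supremum of a concave function over the fibers of a linear map. By Proposition~\ref{prop:second}, the expectation again does not decrease. The final supremum has the law of $Z'/\omega$. This proves (\ref{eq:order}).

\emph{Conclusion.} Both $Z$ and $Z'$ are nonnegative, and $\int_{\Real}\{\Phi(u)-\Phi(0)\}\,dc=u$ for $0\le u\le\infty$. Subtracting $\Phi(0)$ from (\ref{eq:order}) and integrating in $c$ gives $\E Z\le\E Z'$. With $c=r/\omega+3s$, inequality (\ref{eq:order}) gives
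\[
\tfrac12\Prob(Z>r+3\omega s)\le\Prob(Z'>r)+\Phi(r/\omega)\le\Prob(Z'>r)+e^{-s}.\qedhere
\]
\end{proof}

\subsection{Sharpness and the Role of the Assumptions}\label{sec:role}

\paragraph{A converse.} Let $y$ be a random sign independent of $x$, and take $a_z(t)=-My\max\{-M,\min(t,M)\}$ and $\rho=1$. The population term vanishes, and $M(|t|-M)_+\le t^2/4$. Hence
\[
Z\ge\sup_b\Big\{M\sum_iy_i\ip{x_i}{b}-\tfrac54\|Xb\|_2^2-h(b)\Big\}.
\]
This is $Z'$ with other absolute constants and without subsampling. In this sense Theorem~\ref{thm:comp} can be reversed for every design law and every $h$.

\paragraph{Convexity.} It is not enough that $h$ be the indicator of a cone. Let $x$ be evaluation at a uniform point of $[0,1]$. Consider the cone of all functions $u\mapsto\alpha e^{\kappa u}1_B(u)$, with $\alpha\in\Real$ and $B$ a Borel set, and take $a_z(t)=\min(t^2,M^2)/2$. Choosing $B$ to be the complement of the sample gives $Z\ge nM^2/2$. As $\kappa\to\infty$, however, each nonzero vector $X_Ub$ is dominated by one coordinate, uniformly in $B$. So $\limsup_\kappa Z'\le CM^2/\rho$ almost surely.

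\paragraph{Clipping.} Let $\bar\Omega=\Real$, $R=0$ and $n\ge2$, and let $y$ be standard Gaussian and independent of $x$. Let $x=\kappa$ with probability $1/n$, and $x=1$ otherwise. With probability at least $1/4$ every $x_i$ equals $1$. The expected unclipped risk of least squares is therefore at least $\kappa^2/(4n^2)$. At $\bbeta=0$, on the other hand, $\E\Delta_G(\varepsilon)=1$ and $\E\Gamma_G(m)\le m^2$ for every $\kappa$.

\paragraph{Independence.} Exchangeability is not enough. Let
\[
\Omega=\Big\{(\alpha,w)\in\Real\times[0,\infty)^k:\sum_jw_j\le\alpha\Big\},
\]
with $R=0$ on $\Omega$. List the functionals $w_1,\dots,w_k$ and $k$ copies of $\alpha/\sqrt k$ in random order. Train on all but the last, and test on the last. Let the responses be the noiseless values at $(1,0)$, and let $I=[-1,1]$. If the test functional is $w_j$, then $(1,e_j)$ is a least squares solution with test error one. So the expected test error can be $1/2$.

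Now take $\bbeta=0$ and $G=\partial R(0)$. The approximation error is $1/(2k)$, and $\Delta_G(0)=0$. Suppose that $U$ retains $N$ copies of $\alpha/\sqrt k$, and that their signs have sum $S$. Then $\xi^\top Xb\le\alpha(1+|S|/\sqrt k)$ and $\|X_Ub\|_2^2\ge\alpha^2N/k$ for $b\in\Omega$. By (\ref{eq:cone}) below,
\[
\Gamma_G(m)\le m^2\min\{2k,\ 2(k+S^2)/N\},
\]
which has mean at most $Cm^2$. The right side of (\ref{eq:LS}) would thus have mean $O(1/k)$.

\section{Examples}

In this section the loss is squared, $f_*(x)=\E[y|x]$, and $G=\partial R(\bbeta)$. Given $x$, the noise is either $N(0,\sigma^2)$ for all $x$ or bounded by $\sigma$ for all $x$. The value $\sigma=0$ is allowed.

For a closed convex cone $K\subset\Real^n$, let $\Pi_K$ be the projection onto $K$. The statistical dimension $\sdim(K)$ is the mean of $\|\Pi_K\cdot\|_2^2$ under the standard Gaussian law. If $w$ has independent centered coordinates of either type above, then
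\begin{equation}\label{eq:conc}
\E\|\Pi_Kw\|_2^2\le C\sigma^2\sdim(K),\qquad
\Prob\big(\|\Pi_Kw\|_2^2>C\sigma^2(\sdim(K)+s)\big)\le e^{-s}.
\end{equation}
Indeed, $\|\Pi_Kw\|_2$ is the supremum of $u^\top w$ over $u\in K$ with $\|u\|_2\le1$, so it is convex and $1$-Lipschitz. The first bound follows by symmetrization and comparison of Rademacher and Gaussian averages. The second follows from concentration of convex Lipschitz functions \cite[Theorems 5.6 and 6.10]{BLM}.

\subsection{Least Squares over a Convex Class}

Let $R=0$ on $\Omega$. Let $K_U$ be the closed cone generated by $X_U(\Omega-\bbeta)$, and write $K_j$ for $K_{\{1,\dots,j\}}$. A vector $v$ supported in $U$ satisfies $X^*v\in G$ exactly when it lies in the polar cone of $K_U$. Moreau's decomposition gives
\begin{equation}\label{eq:cone}
\Delta_G(w)=\|\Pi_{K_n}w\|_2^2,\qquad\Gamma_G(m)=m^2\|\Pi_{K_U}\xi\|_2^2.
\end{equation}

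\begin{corollary}\label{cor:convex}
If $\E\sdim(K_j)\le k$ for all $j\le n$, then
\[
\E\|[\hat f]-f_*\|_{L^2}^2\le\|\bar f-f_*\|_{L^2}^2+\frac{C(\sigma^2+M^2)k}{n}.
\]
Suppose moreover that, almost surely, $\sdim(K_j)\le k$ for all $j\le n$ and $\bar f(x)\in I(x)$. Then, with probability at least $1-5e^{-s}$,
\[
\|[\hat f]-f_*\|_{L^2}^2\le\|\bar f-f_*\|_{L^2}^2+\frac{C(\sigma^2+M^2)(k+s)}{n}.
\]
\end{corollary}

\begin{proof}
Given $U$, the observations in $U$ form a sample of size $|U|$, and the nonzero $\xi_i$ are independent signs. Apply (\ref{eq:conc}) to (\ref{eq:cone}), conditionally on the design and on $U$. Then use (\ref{eq:W}) and (\ref{eq:LS}).
\end{proof}

For Gaussian noise, optimizing $\theta$ in Corollary~\ref{cor:main} improves the expected remainder to $(\sigma+CM)^2k/n$. As $M/\sigma\to0$, this approaches the fixed design remainder $\sigma^2k/n$ of \cite[Corollary 2.2]{Bel}.

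\paragraph{Linear spaces.} In dimension $d$ we may take $k=d$. The bound in expectation then needs only a conditional noise variance at most $\sigma^2$, since $\Pi_{K_n}$ is a linear projection of rank at most $d$. This recovers \cite[Theorem 1]{MVZ} up to the constant.

The deviation bound has the rate $(d+s)/n$ for ordinary clipped least squares. By comparison, \cite[Theorem C]{MVZ} obtains $(d\log(n/d)+s)/n$ for a different estimator, while allowing heavy tails and unbounded competitors. Some restriction on $\bar f$ is necessary for our estimator. Indeed, \cite[Theorem B]{MVZ} exhibits bounded responses for which clipped least squares has constant excess risk with constant probability.

\paragraph{Isotonic and convex regression.} Let the covariate have any atomless law on $\Real$. Let $\Omega$ consist of all nondecreasing functions, or of all convex functions. Suppose that $\bar f$ has $q\le n$ constant or affine pieces, respectively. Then $K_j$ lies in a product of at most $q$ cones of nondecreasing or convex sequences. On $l$ distinct points, such a cone has statistical dimension at most $8\log(el)$ \cite[(1.22) and Theorem 4.1]{Bel}. Statistical dimension is monotone and additive over products, so we may take $k=8q\log(en/q)$. The remainder in Corollary~\ref{cor:convex} becomes
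\[
C(\sigma^2+M^2)\,\frac{q\log(en/q)+s}{n}.
\]
The design needs no density and no moments. The class needs no bound on its values or slopes.

\subsection{Interior Certificates and the Lasso}

For the structured $\ell_1$ regularizers of \cite[Section 5]{ZZ}, both certificates in (\ref{eq:LS}) can be built from a noiseless interior certificate. One adds to it the component of the noise that is orthogonal to the image of the tangent space. We give the details for $R(\beta)=\lambda\|\beta\|_1$ on $\Real^p$. Let $S=\supp(\bbeta)$ be nonempty.

\begin{corollary}
Suppose that $\|x\|_\infty\le1$ and $\bar f(x)\in I(x)$ almost surely. Suppose that, with probability at least $1-\pi$, there is a vector $v^0$ supported on the first $\lceil n/2\rceil$ observations with
\[
(X^*v^0)_S=\sgn(\bbeta_S),\qquad\|(X^*v^0)_{S^c}\|_\infty\le\tfrac12,\qquad\|v^0\|_2^2\le\Lambda|S|/n.
\]
If $\lambda\ge C(\sigma+M)\sqrt{n(\log(2p)+s)}$, then with probability at least $1-3\pi-8e^{-s}-2e^{-n/18}$,
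\[
\|[\hat f]-f_*\|_{L^2}^2\le\|\bar f-f_*\|_{L^2}^2+\frac{C(1+\Lambda)\lambda^2|S|}{n^2}.
\]
\end{corollary}

\begin{proof}
Let $w=m\xi$ with $m=1152M$. By Hoeffding's inequality, $|U|\ge n/2$ except with probability $e^{-n/18}$. Outside a further event of probability $\pi$, there is a vector $v^0$ as above supported in $U$.

Let $\Pi$ project onto $\{X_Ub:\supp(b)\subset S\}$, and put $v=\lambda v^0+w-\Pi w$. The vector $X^*(w-\Pi w)$ vanishes on $S$. Given the design and $U$, its other coordinates are sub-Gaussian with variance proxy $m^2n$. They are therefore all at most $\lambda/2$ in absolute value, except with probability $e^{-s}$. In that case $X^*v\in G$. By (\ref{eq:conc}), outside another event of probability $e^{-s}$,
\[
\Gamma_G(m)\le2\lambda^2\|v^0\|_2^2+2\|\Pi w\|_2^2\le C(1+\Lambda)\lambda^2|S|/n.
\]
The same argument on the full sample with $w=2\varepsilon$ bounds $\Delta_G(2\varepsilon)$, except with probability $\pi+2e^{-s}$. Now apply (\ref{eq:W}) and (\ref{eq:LS}).
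\end{proof}

The hypothesis on $v^0$ concerns one sign pattern, and it is of the kind used to prove exact recovery \cite[Theorem 5.1]{ZZ}. No restricted eigenvalue is assumed, for either the sample or the population.

\end{document}
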